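# Optimism under Noise: Almost Sure Last-Iterate Convergence for Monotone Inclusions and Constrained MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained reinforcement learning agents are trained from samples and deployed with their final policy. The last-iterate guarantee behind ReLOAD (Moskovitz et al., 2023), a convergence theorem for optimistic mirror descent (OMD), assumes exact gradients and a regularizer that is differentiable at the solution. We remove both assumptions in finite dimensions. For every strongly convex regularizer with polyhedral domain, stochastic OMD converges almost surely on solvable monotone inclusions when its step sizes $\eta_k$ and noise levels $\sigma_k$ satisfy $\sum\eta_k^2=\infty$ and $\sum\eta_k^2\sigma_k^2<\infty$. Both conditions are necessary, so OMD cannot tolerate persistent noise. We show that averaging its hint removes this obstacle. One sample per iteration and any Robbins–Monro schedule then suffice, even for discontinuous operators. The analysis also covers the non-convex, policy-based form of ReLOAD.

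## 1 Introduction

A policy that satisfies its constraints only on average over training cannot safely be deployed. For this reason Moskovitz et al. (2023) based their constrained RL method, ReLOAD, on optimistic mirror descent (OMD). Their main theorem states that OMD converges to a zero of $A+B$, where $A$ is maximal monotone and $B$ is monotone and $L$-Lipschitz. The regularizer is differentiable and strongly convex, and the step sizes lie in a compact subinterval of $(0,1/2L)$.

Three things separate this theorem from the algorithm that is run. Gradients are estimated from samples. The entropy is not differentiable on the boundary, where optimal policies usually lie. Finally, the updates act on policies, in which the problem is not convex.

Orabona (2026) resolved the boundary difficulty for exact gradients of a smooth convex-concave function, with the entropy on two simplices and a constant step below $1/3L$. Under noise, the almost sure guarantees known to us need Euclidean geometry, an interior solution, a form of strict monotonicity, or added regularization (Appendix A). We need none of these. Our contributions are as follows.

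**(1)** We prove almost sure last-iterate convergence (LIC) of unmodified stochastic OMD for arbitrary maximal monotone $A$ and any strongly convex regularizer with polyhedral domain (Theorem 3.3). Its two summability conditions are necessary (Lemma 3.2).

**(2)** We show that OMD with an averaged hint converges almost surely under persistent noise, with one oracle call per iteration and no continuity assumption on $B$ (Theorem 3.5).

**(3)** We prove LIC for policy-based ReLOAD, which Moskovitz et al. left open, and for a sample-based version of it, when the initial distribution has full support (Corollary 4.1).

## 2 Reinforcement Learning with Constraints

Consider a finite constrained MDP (CMDP) with discount $\gamma\in[0,1)$, initial distribution $\rho$, rewards $r_0,\dots,r_N$ and thresholds $\theta\in\mathbb R^N$. The normalized occupancy measures $d_\pi$ form a polytope $\mathcal K$. With $v^\pi=(\langle r_n,d_\pi\rangle)_{n=1}^N$, the task is to maximize $\langle r_0,d_\pi\rangle$ subject to $v^\pi\le\theta$. The Lagrangian is
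$$\mathcal L(d,\mu)=\langle r_\mu,d\rangle-\langle\mu,\theta\rangle,\qquad r_\mu=-r_0+\sum_{n=1}^N\mu_nr_n .$$

If the CMDP is feasible, linear programming duality gives a saddle point on $\mathcal K\times\mathbb R^N_{\ge0}$. The field $(\nabla_d\mathcal L,-\nabla_\mu\mathcal L)$ is monotone but never strictly monotone, and saddle points are often non-unique and on the boundary. By *almost sure LIC* we mean that, with probability one, the whole sequence of iterates converges to a solution, which may be random.

## 3 Optimization with Noisy Feedback

Let $\mathcal H$ be a finite-dimensional inner product space, equipped with an arbitrary norm $\|\cdot\|$ and its dual $\|\cdot\|_*$. Write $N_C$ for the normal cone operator of $C$, and $\operatorname{ri}$ for the relative interior.

**Assumption 3.1.**

- (a) $\Omega:\mathcal H\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and 1-strongly convex, and $C=\operatorname{dom}\Omega$ is a polyhedron, possibly $\mathcal H$.
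- (b) $A$ is maximal monotone and $\operatorname{ri}\operatorname{dom}A\cap\operatorname{ri}C\neq\varnothing$.
- (c) $B$ is monotone, $C\subseteq\operatorname{dom}B$, and $B+N_C$ is maximal monotone.
- (d) $\mathcal Z^\star=(A+B+N_C)^{-1}(0)$ is nonempty.

The maximality in (c) holds if $B$ is single-valued and continuous on $C$, or maximal monotone with full domain. If $\operatorname{dom}A\subseteq C$, then $\mathcal Z^\star=(A+B)^{-1}(0)$. Only the domain of $\Omega$ must be polyhedral, since a curved feasible set $\mathcal X$ can be imposed through $A=N_{\mathcal X}$. The regularizer need be neither separable nor differentiable.

In finite dimensions, the sum of two maximal monotone operators is maximal monotone if the relative interiors of their domains meet (Rockafellar, 1970b). Hence $A+B+N_C$ is maximal monotone. For $\eta>0$, so is $\partial\Omega+\eta A$, which is also strongly monotone and therefore onto. All updates below are thus solvable.

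We access $B$ through an oracle. Given the history $\mathcal F_k$, which determines $x^k$, it returns $g^k$ with
$$\bar g^k:=\mathbb E[g^k\mid\mathcal F_k]\in B(x^k).$$
Step sizes $\eta_k>0$ and initial data are deterministic. When an update has several solutions, any adapted choice is allowed. All proofs are in Appendix B.

### 3.1 Optimistic Mirror Descent

Starting from $\xi^0\in\partial\Omega(x^0)$ and any $g^{-1}$, OMD finds $x^{k+1}$, $\xi^{k+1}\in\partial\Omega(x^{k+1})$ and $a^{k+1}\in A(x^{k+1})$ such that
$$\xi^{k+1}+\eta_{k+1}a^{k+1}=\xi^k-\eta_{k+1}g^k-\eta_k(g^k-g^{k-1}).\tag{1}$$
For differentiable $\Omega$ and an exact oracle, this is the update of Moskovitz et al., with the step sizes indexed one place later.

For noise levels $\sigma_k$, consider the conditions
$$\sum_k\eta_k^2=\infty,\qquad \sum_k\eta_k^2\sigma_k^2<\infty.\tag{2}$$

**Lemma 3.2 (Necessity).** *There is a Euclidean problem in $\mathbb R^3$ such that, for any step sizes and with Gaussian oracle noise of variance $\sigma_k^2$, the iteration (1) achieves almost sure LIC only if (2) holds.*

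**Theorem 3.3 (Almost Sure Convergence).** *Let Assumption 3.1 hold, let $B$ be single-valued and $L$-Lipschitz on $C$, and suppose that*
$$\mathbb E\big[\|g^k-B(x^k)\|_*^2\mid\mathcal F_k\big]\le\sigma_k^2(1+\|x^k\|^2).$$
*Suppose that $\sup_k\eta_k<1/(2L)$ and that, for some $M$, $\eta_k\le M\eta_j$ whenever $j\le k$. If (2) holds, then the iterates of (1) converge almost surely to a point of $\mathcal Z^\star$.*

The finite-dimensional theorem of Moskovitz et al. is the case of no noise, differentiable $\Omega$ and steps bounded below. The constant $1/(2L)$ cannot be increased (Shehu, 2026).

With minibatches of size $n_k$, the noise condition reads $\sum\eta_k^2/n_k<\infty$. So $\eta_k\asymp k^{-1/2}$ and $n_k\asymp\log^2k$ suffice. Constant-step analyses require $\sum 1/n_k<\infty$, even in Euclidean geometry (Iusem et al., 2017).

Moskovitz et al. state their theorem in a Hilbert space, with weak convergence. Our restriction to finite dimensions cannot be lifted at this level of generality.

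**Lemma 3.4 (Infinite Dimensions).** *On $\mathbb R\times\ell^2$ there are a smooth 1-strongly convex $\Omega$ and a maximal monotone $A$ with a zero for which (1), with $B=0$, no noise and $\eta_k=1$, does not converge weakly.*

### 3.2 Optimism with Averaged Hints

If $\sigma_k$ is a positive constant, the two conditions in (2) are incompatible. The damping supplied by optimism and the variance injected by the oracle are then both of order $\eta_k^2$.

We therefore replace the last-gradient hint by a moving average $h^k$. Start from any $\xi^0,h^0\in\mathcal H$. For $k\ge1$, find $x^k$ and $a^k\in A(x^k)$ from the first line below, call the oracle at $x^k$, and update:
$$\begin{aligned}
\xi^{k-1}-2\eta_ka^k&\in\partial\Omega(x^k),\\
h^k&=\frac{h^{k-1}+\eta_k(a^k+g^k)}{1+\eta_k},\\
\xi^k&=\xi^{k-1}-\eta_k(a^k+g^k)-(h^k-h^{k-1}).
\end{aligned}\tag{3}$$

For $A=0$ and a constant step $\eta$, using $h^k=\eta g^k$ instead gives OMD. Like OMD, (3) costs one backward step and one oracle call per iteration.

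**Theorem 3.5 (Convergence under Persistent Noise).** *Let Assumption 3.1 hold, with $B$ possibly set-valued, and suppose that $\mathbb E[\|g^k\|_*^2\mid\mathcal F_k]\le\sigma^2(1+\|x^k\|^2)$. If $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, then the iterates $x^k$ of (3) converge almost surely to a point of $\mathcal Z^\star$.*

No problem constant enters the step sizes.

### 3.3 Analysis via Excursions

The usual proof passes to the limit in the update along a convergent subsequence. This fails here, because $\xi^k$ may be unbounded and the steps may vanish.

Instead we count the excursions of the trajectory away from a point where it spends a positive fraction of its time. The count singles out a face of a polytope containing the iterates. Each excursion raises a Lyapunov function by a fixed amount. Monotonicity bounds the total rise by the cumulative distance of the iterates to the face, and this distance turns out to be of smaller order than the number of excursions. Proposition B.1 carries out this argument for a single sample path, and all our convergence results follow from it.

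## 4 Applying Optimistic Optimization to RL

Theorems 3.3 and 3.5 apply directly to ReLOAD over occupancy measures. The policy-based method instead works with $z=(\pi,\mu)$ and the field
$$\Gamma(z)=(q^{\pi,\mu},\ \theta-v^\pi),$$
where $q^{\pi,\mu}$ is the action-value function of $\pi$ for the cost $r_\mu$. Its regularizer is the negative entropy on the simplex of each state, plus $\frac12\|\mu\|_2^2$. The operator $A$ is the normal cone of $\{\mu\ge0\}$.

With exact values and a constant step, (1) becomes
$$\pi^{k+1}(\cdot|s)\propto\pi^k(\cdot|s)\,e^{-\eta(2q^k-q^{k-1})(s,\cdot)},\qquad
\mu^{k+1}=\big[\mu^k+\eta(2v^k-v^{k-1}-\theta)\big]_+ .\tag{4}$$
The field $\Gamma$ is not monotone in general, but the same analysis applies.

**Corollary 4.1 (Policy-Based ReLOAD).** *Suppose that the CMDP is feasible and $\min_s\rho(s)>0$.*

*(a) For every strictly positive $\pi^0$ and every $\mu^0\ge0$, with $z^{-1}=z^0$, the iterates of (4) converge for all sufficiently small $\eta>0$.*

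*(b) Run (3) with unbiased estimates $g^k$ of $\Gamma(z^k)$ satisfying $\mathbb E[\|g^k\|_*^2\mid\mathcal F_k]\le\sigma^2(1+\|\mu^k\|_2^2)$. If $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, the iterates converge almost surely.*

*In both cases the limit consists of an optimal constrained policy and an optimal multiplier.*

For (b), two rollouts of geometric length per iteration suffice. One starts from a uniformly drawn state-action pair and is importance weighted, and the other starts from $\rho$.

## 5 Conclusion

For regular step sizes below $1/(2L)$, condition (2) determines exactly when stochastic OMD has a last-iterate guarantee on all monotone inclusions. Averaging the hint extends the guarantee to persistent noise and discontinuous operators. Our results are asymptotic and give no rates. They do not cover barrier regularizers, regularizers with curved domains, or function approximation.

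## A Additional Related Work

**Exact feedback.** The Euclidean form of (1) is due to Malitsky and Tam (2020), and our energy for it adapts theirs. The condition $\sum\eta_k^2=\infty$ goes back to Brézis and Lions (1978) for the Hilbertian proximal point method. Classical Bregman analyses handle boundary solutions by assuming paramonotonicity (Solodov and Svaiter, 2000), which excludes bilinear games.

Orabona (2026) bounds the drift of a divergence by the mass outside a face of the simplex. We use a bound of the same type, but choose the face and prove the bound differently. The reflection in Step 3 below is from Pauwels (2023), and the ergodic argument in Step 1 is classical.

**Noisy feedback.** Mertikopoulos et al. (2019) treat stochastic mirror methods under strict coherence. Hsieh et al. (2020, 2022) handle persistent noise with two step sizes in unconstrained Euclidean problems. Pethick et al. (2023) allow Euclidean constraints, using an oracle that is Lipschitz in mean and can be queried at two points with one sample. Koshal et al. (2013) add vanishing regularization. For finite-time guarantees, which complement ours, see Kim and Alacaoglu (2026).

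**Averaged hints.** General hints, including averages of past gradients, appear in Rakhlin and Sridharan (2013). After a change of variables, (3) is a stochastic mirror version of the heavy anchor dynamics of Gadjov and Pavel (2023), and it is related to the golden ratio method (Malitsky, 2020). Gao and Pavel (2024) prove that a similar second-order mirror method converges under noise to interior solutions.

**Constrained MDPs.** Ding et al. (2023) give last-iterate rates for a regularized method and for a Euclidean optimistic policy gradient method. Lu et al. (2026) improve the guarantees for regularized methods. Corollary 4.1 concerns unregularized multiplicative updates.

## B Theoretical Results

### B.1 Impossibility Results

**Proof of Lemma 3.2.** Take $\Omega=\frac12\|\cdot\|_2^2$, $A(x)=(-x_2,x_1,0)$ and $B=0$. Let $x^0=(1,0,0)$, $g^{-1}=0$ and $g^k=(0,0,\sigma_kZ_k)$, with $Z_k$ independent standard Gaussians. The solutions form the third coordinate axis.

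The squared distance of $x^k$ to this axis is $\prod_{j=1}^k(1+\eta_j^2)^{-1}$, which tends to zero only if $\sum\eta_j^2=\infty$. Moreover,
$$x_3^{k+1}=-\sum_{j\le k}\eta_j\sigma_jZ_j-\eta_{k+1}\sigma_kZ_k$$
is Gaussian with variance at least $\sum_{j\le k}\eta_j^2\sigma_j^2$. If this sum is unbounded, $x^k$ does not converge even in distribution. ∎

**Proof of Lemma 3.4.** There is a maximal monotone $A_0$ on $\ell^2$ whose resolvent iterates $y^{k+1}=(I+A_0)^{-1}y^k$ converge to a zero weakly but not strongly (Bauschke et al., 2004). Translate this zero to the origin. Choose a subsequence $y^{k_j}$ with norms bounded away from zero, and disjoint finite sets of coordinates $E_j$, such that the norm of $y^{k_j}$ outside $E_j$ tends to zero.

Let $\Pi$ project onto the coordinates in $\bigcup_jE_{2j}$, and put $f(y)=\|\Pi y\|^2/(1+\|\Pi y\|^2)$. Then $f(y^k)$ does not converge. Since $f$ and its first two derivatives are bounded, for small $\varepsilon>0$ the function
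$$\Psi(\tau,y)=\tfrac12\tau^2+\tfrac12\|y\|^2+\varepsilon f(y)\sin\tau$$
has Hessian between $\frac12I$ and $2I$.

Take $\Omega=2\Psi^*$ and $A(t,y)=\{0\}\times2A_0(y)$. The points $x^k=\nabla\Psi(0,y^k)=(\varepsilon f(y^k),y^k)$ satisfy $\nabla\Omega(x^k)=(0,2y^k)$, and hence (1). Their first coordinate does not converge. ∎

### B.2 A Convergence Principle

Let $C$ be a polyhedron and let $\Phi:C\to\mathbb R$ be continuous. We are given:

- bounded sequences of query points $(x^k)_{k\ge1}$ and centers $(c^k)_{k\ge0}$ in $C$;
- vectors $u^k\in\mathcal H$, defining $\varphi_k(p)=\langle u^k,p-x^k\rangle$;
- weights $w_k>0$ with $t_k=w_1+\dots+w_k\to\infty$;
- functions $V_k:C\to\mathbb R$, $k\ge0$, such that $V_k-\Phi$ is affine.

Let $N_r(k)$ be the largest number of disjoint integer intervals $(i,j]\subseteq(0,k]$ with $\|c^j-c^i\|\ge r$.

**Proposition B.1.** *Assume the following.*

- **(H1)** $\langle u^i-u^j,x^i-x^j\rangle\ge0$ *for all* $i,j$.
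- **(H2)** $V_k\le V_{k-1}+w_k\varphi_k$ *on* $C$.
- **(H3)** *For some $\alpha>0$, $V_k(p)\ge\alpha\|p-c^k\|^2-o(1)$, uniformly on bounded subsets of $C$.*
- **(H4)** $\sum_{j\le k}w_j\big(\|x^j-c^j\|+|V_j(c^j)|\big)=o(t_k)$.
- **(H5)** *There is a sequence $k_n\to\infty$ such that $N_r(k_n)=o(t_{k_n})$ for every $r>0$.*

*Then $c^k$ converges to a point $y$, and $V_k(y)\to0$. If $T$ is maximal monotone, $\operatorname{dom}T\subseteq C$ and $u^k\in T(x^k)$ for all $k$, then $0\in T(y)$.*

**Proof.** Let $P$ be the intersection of $C$, the affine hull of $\{x^k\}$, and a box containing $\{x^k\}$. This is a polytope, and finitely many $x^k$ span its affine hull. By (H3), there is a constant $K$ such that $W_k:=V_k+K\ge0$ on $P$ for all $k$.

For a finite nonempty set $I$ of indices, let $w(I)$ be its total weight, and let $x_I,c_I,\varphi_I$ denote weighted averages over $I$. Averaging (H1) and summing (H2) give
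$$\varphi_I(x_J)+\varphi_J(x_I)\le0,\qquad V_j-V_i\le w((i,j])\,\varphi_{(i,j]}.\tag{5}$$

*Step 1: averages.* Let $S=\{p\in P:\varphi_j(p)\le0\text{ for all }j\}$. By (5),
$$\varphi_j(x_{(i,k]})\le-\varphi_{(i,k]}(x^j)\le W_i(x^j)/w((i,k]).$$
So for fixed $i$, every cluster point of $x_{(i,k]}$ as $k\to\infty$ lies in $S$.

On $S$, the functions $V_k$ decrease to a finite limit $V_\infty$. Since $V_k-\Phi$ is affine and $S$ is bounded, the convergence is uniform. Thus $\varepsilon_i:=\sup_S(V_i-V_\infty)\to0$.

Suppose that $p_n\in P$ and $p_n\to z\in S$. Near $z$, the polytope $P$ coincides with a cone with apex $z$. We can therefore write
$$p_n=z+\sum_e\lambda_{n,e}(e-z),\qquad 0\le\lambda_{n,e}\to0,$$
where $e$ runs over the vertices of $P$. The function $V_j-\Phi$ is affine, $\Phi$ is continuous, and $V_j(z)$ is bounded in $j$. Hence
$$V_j(p_n)=V_j(z)+\sum_e\lambda_{n,e}W_j(e)+o(1)\quad\text{as }n\to\infty,\text{ uniformly in }j.\tag{6}$$

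*Step 2: the Lyapunov function at the average.* Pass to a subsequence of $(k_n)$ along which the measures $\nu_n=t_{k_n}^{-1}\sum_{j\le k_n}w_j\delta_{c^j}$ converge weakly to a probability measure $\nu$. Let $z$ be its mean. By (H4), $x_{(i,k_n]}\to z$ for each fixed $i$, so $z\in S$. We claim that
$$\limsup_{n\to\infty}\ \max_{i\le j\le k_n}\big[V_j(x_{(i,k_n]})-V_j(z)\big]\le2\varepsilon_i.\tag{7}$$

For $i<j\le k$, (5) gives
$$V_j(x_{(i,k]})-V_i(x_{(i,k]})\le-w((i,j])\,\varphi_{(i,k]}(x_{(i,j]})\le\frac{w((i,j])}{w((i,k])}\big[V_i(x_{(i,j]})-V_k(x_{(i,j]})\big].$$
Put $k=k_n$ and let $j=j_n$ be arbitrary. Up to subsequences, there are two cases.

- If $j_n$ is constant, the fraction tends to zero and the bracket is bounded above.
- If $j_n\to\infty$ and $x_{(i,j_n]}\to z'\in S$, then by (6) the upper limit of the bracket is at most $V_i(z')-V_\infty(z')\le\varepsilon_i$.

So the upper limit of the left side is at most $\varepsilon_i$. Since $V_i(x_{(i,k_n]})\to V_i(z)\le V_j(z)+\varepsilon_i$, claim (7) follows.

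*Step 3: a candidate limit.* Choose $y\in\operatorname{supp}\nu$ whose minimal face $Y$ in $C$ has the largest possible dimension. For small $r_0>0$, two facts hold in the closed ball of radius $r_0$ around $y$.

First, all points of $\operatorname{supp}\nu$ in the ball lie in $Y$. Indeed, their minimal faces contain $Y$ and cannot have larger dimension.

Second, if $x\in C$ and $p\in Y$ lie in the ball, then $2x-p\in C$. Indeed, constraints that are tight at $y$ are tight at $p$, and the others are slack near $y$.

Since $V_j-\Phi$ is affine and $V_j(2c^j-p)\ge-o(1)$, the second fact gives
$$V_j(p)\le2V_j(c^j)+\big[\Phi(p)+\Phi(2c^j-p)-2\Phi(c^j)\big]+o(1)\tag{8}$$
as $j\to\infty$, whenever $c^j$ and $p\in Y$ lie in the ball.

Suppose for contradiction that $c^k\not\to y$. Choose $r_1\in(0,r_0]$ such that $\|c^k-y\|>r_1$ infinitely often. Given $r_l$, put $\kappa_l=\alpha r_l^2/4$. Then choose $r_{l+1}\in(0,r_l/2]$ so that the bracket in (8) is at most $\kappa_l/4$ when $c^j$ and $p$ are within $r_{l+1}$ of $y$. We use finitely many levels $l$, one more than the number of faces of $P$.

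Call an index $j$

- an *$l$-entry* if $\|c^j-y\|<r_{l+1}$ and $V_j(c^j)\le\kappa_l/8$;
- an *$l$-exit* if $\|c^j-y\|>r_l$.

By (8) and (H3), all sufficiently late $l$-entries $i$ and $l$-exits $j$ satisfy
$$V_j(p)-V_i(p)\ge\kappa_l/4\qquad\text{for all }p\in Y\text{ with }\|p-y\|\le r_{l+1}.\tag{9}$$
There are infinitely many exits. By (H4) and $y\in\operatorname{supp}\nu$, the $l$-entries up to $k_n$ carry a fraction of the weight $t_{k_n}$ whose lower limit is positive.

Now apply (7) with $i=1,2,\dots$ and thin out $(k_n)$ diagonally. We obtain windows $J_n=(n,k_n]$, with weights $T_n=w(J_n)$ and averages $p_n=x_{J_n}$, such that:

- $T_n/t_{k_n}\to1$ and $p_n\to z$;
- $V_j(p_n)-V_j(z)\le2\varepsilon_n+1/n$ for $n\le j\le k_n$;
- at every level, $J_n$ contains an entry and a later exit.

Put $R_n(p)=\max_{n\le j\le k_n}W_j(p)$. By (6),
$$\lambda_{n,e}R_n(e)\to0\qquad\text{for every vertex }e.\tag{10}$$

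For each level, scan $J_n$ from left to right. An *$l$-visit* starts at the first available $l$-entry. It stops just before the next $l$-exit, or at the end of $J_n$. Let $m_n^l$ be the number of visits stopped by an exit in $J_n$. There are at most $m_n^l+1$ visits in total, and
$$1\le m_n^l\le N_{r_l/2}(k_n)=o(T_n).$$

*Step 4: a face for each level.* Fix $l$ and write $m_n=m_n^l$. We show that, along a subsequence, some nonempty face $G$ of $P$ satisfies
$$R_n(p)=o(T_n/m_n)\ \text{ for every }p\in G,\qquad \sum_{j\in J_n}w_j\operatorname{dist}(x^j,G)=o(m_n).\tag{11}$$

Pass to a subsequence along which each $\lambda_{n,e}T_n/m_n$ converges in $[0,\infty]$. Let $E$ be the set of vertices with a nonzero limit. The first estimate in (11) holds at each $e\in E$ by (10), and at $z$ because $R_n(z)$ is bounded.

Each $W_j$ is affine up to the fixed bounded function $\Phi$, so the estimate also holds at the barycenter $\bar p$ of $E\cup\{z\}$. Let $G$ be the face containing $\bar p$ in its relative interior. Then $E\cup\{z\}\subseteq G$. For $p\in G$, write $\bar p=\vartheta p+(1-\vartheta)p'$ with $p'\in G$ and $0<\vartheta<1$. As $W_j(p')\ge0$, we get $\vartheta W_j(p)\le W_j(\bar p)+O(1)$. This proves the first estimate.

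For the second, take an affine $f\ge0$ on $P$ that vanishes exactly on $G$. Writing points of $P$ as convex combinations of vertices shows that $\operatorname{dist}(\cdot,G)$ is at most a constant multiple of $f$. Finally,
$$\sum_{j\in J_n}w_jf(x^j)=T_nf(p_n)=T_n\sum_{e\notin E}\lambda_{n,e}f(e)=o(m_n).$$

*Step 5: the contradiction.* Apply Step 4 to each level in turn. By the pigeonhole principle, two levels $l<l'$ receive the same face $G$. Let $I_n$ be the union of the $l'$-visits in $J_n$. It contains every $l'$-entry in $J_n$, so $\liminf w(I_n)/T_n>0$.

The centers indexed by $I_n$ lie in the closed ball $D$ of radius $r_{l'}$ around $y$. The function $\mathbf 1_D\operatorname{dist}(\cdot,Y)$ is upper semicontinuous and vanishes on $\operatorname{supp}\nu$, so its $\nu_n$-integral tends to zero. Therefore $\operatorname{dist}(c_{I_n},Y)\to0$. By (H4), along a subsequence,
$$x_{I_n}\to y'\in Y,\qquad\|y'-y\|\le r_{l'}\le r_{l+1}.$$

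Next, fix $i$. By (H1), $\varphi_j(x^i)\le-\varphi_i(x^j)\le K_i$ for a constant $K_i\ge0$ and all $j$. By (5),
$$\sum_{j\le k_n}w_j\big(K_i-\varphi_j(x^i)\big)\le K_it_{k_n}+W_0(x^i).$$
The terms are nonnegative, so restricting the sum to $I_n$ shows that $\varphi_{I_n}(x^i)$ is bounded. Finitely many $x^i$ span the affine hull of $P$. Along a further subsequence, $\varphi_{I_n}$ therefore converges on $P$ to an affine function $\Lambda$.

For $p\in G$, apply (5) to each visit and use the first estimate in (11) at level $l'$:
$$w(I_n)\,\varphi_{I_n}(p)\ge-(m_n^{l'}+1)R_n(p)=-o(T_n).$$
Thus $\Lambda\ge0$ on $G$. Letting $n\to\infty$ in $\varphi_j(x_{I_n})\le-\varphi_{I_n}(x^j)$ gives
$$\varphi_j(y')\le-\Lambda(x^j)\le K'\operatorname{dist}(x^j,G)\qquad\text{for every }j,$$
where $K'$ is a Lipschitz constant of $\Lambda$.

Finally, sum (9) with $p=y'$ over the $l$-visits stopped by an exit. By (H2) and the second estimate in (11) at level $l$,
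$$m_n^l\,\kappa_l/4\le K'\sum_{j\in J_n}w_j\operatorname{dist}(x^j,G)=o(m_n^l).$$
This is impossible since $m_n^l\ge1$. Hence $c^k\to y$.

*Step 6: the limit.* By (H4), $x_{(0,k]}\to y$. So $y\in S$, and $V_k(y)$ is nonincreasing. By (H4) again, $V_k(c^k)\to0$ along a subsequence. Applying (8) with $p=y$ along it, together with (H3), gives $V_k(y)\to0$.

If $v\in T(p)$, then (H2) and monotonicity give
$$V_k(p)-V_0(p)\le t_k\langle v,p-x_{(0,k]}\rangle.$$
The left side is bounded below, so $\langle v,p-y\rangle\ge0$. By maximality, $0\in T(y)$. ∎

### B.3 Removing the Noise

The next lemma produces (H2) on almost every sample path. Here $|\cdot|$ is any norm on the space of affine functions on $\mathcal H$.

**Lemma B.2.** *Let $x^\star\in C$ and let $\tau_k\ge0$ be summable. Let functions $U_k:C\to[0,\infty)$, affine functions $\varphi_k,\psi_k$ and numbers $\chi_k,\delta_k\ge0$ be adapted to a filtration $(\mathcal G_k)$, with $U_0$ deterministic. Suppose that $\varphi_k(x^\star)\le0$ and*
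$$U_k\le U_{k-1}+w_k\varphi_k+\psi_k+\chi_k-\delta_k\quad\text{on }C.$$
*Suppose also that, conditionally on $\mathcal G_{k-1}$,*
$$\mathbb E\psi_k=0,\qquad\mathbb E|\psi_k|^2\le\tau_k(1+U_{k-1}(x^\star))^2,\qquad\mathbb E\chi_k\le\tau_k(1+U_{k-1}(x^\star)).$$
*Then almost surely $U_k(x^\star)$ is bounded, $\sum(\delta_k+\chi_k)<\infty$, and there are functions $V_k$ satisfying (H2) such that $V_k-U_k$ is affine and tends to zero.*

**Proof.** Put $\delta_0=0$ and $Z_k=U_k(x^\star)+\delta_k$. Then
$$\mathbb E[Z_k\mid\mathcal G_{k-1}]\le(1+\tau_k)Z_{k-1}+\tau_k-\delta_{k-1}.$$
For nonnegative adapted variables and summable $\tau_k$, this inequality implies that $Z_k$ converges and $\sum\delta_k<\infty$ almost surely (Robbins and Siegmund, 1971).

The conditional means of $\chi_k$ and $|\psi_k|^2$ are then almost surely summable. Hence $\sum\chi_k$ and the martingale $\sum\psi_k$ converge almost surely. Take $V_k=U_k+\sum_{j>k}(\psi_j+\chi_j)$. ∎

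### B.4 Convergence Analysis

A lower semicontinuous convex function is continuous on a polyhedron on which it is finite (Rockafellar, 1970a, Theorems 10.2 and 20.5). So $\Omega$ is continuous on $C$. By strong convexity, $Q=\nabla\Omega^*:\mathcal H\to C$ is 1-Lipschitz, and $\xi\in\partial\Omega(x)$ exactly when $x=Q(\xi)$.

The Fenchel coupling $F(p,\xi)=\Omega(p)+\Omega^*(\xi)-\langle\xi,p\rangle$ vanishes at $p=Q(\xi)$. It has the standard properties
$$F(p,\xi)\ge\tfrac12\|p-Q(\xi)\|^2,\tag{12}$$
$$F(p,\xi')=F(p,\xi)-F(Q(\xi'),\xi)+\langle\xi-\xi',p-Q(\xi')\rangle,\tag{13}$$
$$F(p,\xi')\le F(p,\xi)+\langle\xi-\xi',p-Q(\xi)\rangle+\tfrac12\|\xi-\xi'\|_*^2.\tag{14}$$

In both proofs, set $e^k=g^k-\bar g^k$, $u^k=a^k+\bar g^k$ and $T=A+B+N_C$, and fix $x^\star\in\mathcal Z^\star$. Since $u^k\in T(x^k)$, condition (H1) holds and $\varphi_k(x^\star)\le0$.

**Proof of Theorem 3.3.** Put $b_k=\|x^k-x^{k-1}\|$, $\omega^k=\eta_k(\bar g^k-g^{k-1})$ and
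$$U_k(p)=F(p,\xi^k)+\langle\omega^k,p-x^k\rangle+\|\omega^k\|_*^2\ \ge\ \tfrac14\|p-x^k\|^2.$$
The update (1) reads
$$\xi^k-\xi^{k+1}=\eta_{k+1}u^{k+1}-\omega^{k+1}+\omega^k+\eta_ke^k.$$
Insert this in (13). Using $F(x^{k+1},\xi^k)\ge\frac12b_{k+1}^2$ and $\langle\omega^k,x^k-x^{k+1}\rangle\le\|\omega^k\|_*^2+\frac14b_{k+1}^2$, we get
$$\begin{aligned}U_{k+1}(p)\le{}&U_k(p)+\eta_{k+1}\varphi_{k+1}(p)+\eta_k\langle e^k,p-x^k\rangle\\&-\tfrac14b_{k+1}^2+\eta_k\|e^k\|_*b_{k+1}+\|\omega^{k+1}\|_*^2.\end{aligned}\tag{15}$$

With $\vartheta=L\sup_k\eta_k<\frac12$, we have $\|\omega^{k+1}\|_*\le\vartheta b_{k+1}+M\eta_k\|e^k\|_*$. By Young's inequality, the second line of (15) is at most $-K_1b_{k+1}^2+K_2\eta_k^2\|e^k\|_*^2$, where $K_1,K_2>0$ depend only on $\vartheta$ and $M$.

Lemma B.2 now applies with $\mathcal G_k=\mathcal F_k$, $w_k=\eta_k$ and $\tau_{k+1}$ a constant multiple of $\eta_k^2\sigma_k^2$. Almost surely, $(x^k)$ is bounded, $\sum b_k^2<\infty$ and $\omega^k\to0$. Take $\Phi=\Omega$ and $c^k=x^k$. Then (H2) and (H3) hold, and (H4) holds because $V_k(x^k)=\|\omega^k\|_*^2+o(1)\to0$. Also $t_k\to\infty$, since the steps are bounded and $\sum\eta_k^2=\infty$.

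Since $rN_r(k)\le\sum_{j\le k}b_j$, condition (H5) follows once we show that
$$\liminf_{k\to\infty}\ t_k^{-1}\sum_{j\le k}b_j=0.$$
Suppose not, and let $\tilde\eta_j=\min_{i\le j}\eta_i\in[\eta_j/M,\eta_j]$. Then for some $\epsilon>0$, the partial sums of $b_j-\epsilon\tilde\eta_j$ are bounded below. As $\tilde\eta_j$ is positive and nonincreasing, Abel summation shows that the partial sums of $\tilde\eta_j(b_j-\epsilon\tilde\eta_j)$ are also bounded below. But
$$\tilde\eta_j(b_j-\epsilon\tilde\eta_j)\le\frac{b_j^2}{2\epsilon}-\frac\epsilon2\tilde\eta_j^2,$$
and the right side sums to $-\infty$. This proves (H5), and Proposition B.1 completes the proof. ∎

**Proof of Theorem 3.5.** Define
$$\zeta^k=\xi^k+2h^k,\qquad \tilde\xi^k=\xi^{k-1}-2\eta_k(a^k+g^k),\qquad \hat x^k=Q(\xi^k),\qquad c^k=Q(\zeta^k).$$
Since $h^k-h^{k-1}=\eta_k(a^k+g^k-h^k)$, the update gives
$$\xi^k=\tilde\xi^k+\eta_kh^k,\qquad\zeta^k=\zeta^{k-1}-\eta_kh^k.$$

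*Energy.* Apply (13) to the step from $\xi^{k-1}$ to $\xi^{k-1}-2\eta_ka^k$, and (14) to the step from there to $\tilde\xi^k$. This gives
$$F(p,\tilde\xi^k)\le F(p,\xi^{k-1})+2\eta_k\langle a^k+g^k,p-x^k\rangle+2\eta_k^2\|g^k\|_*^2.$$
Two more applications of (13) give
$$F(p,\xi^k)=F(p,\tilde\xi^k)-F(\hat x^k,\tilde\xi^k)-\eta_k\langle h^k,p-\hat x^k\rangle,$$
$$F(p,\zeta^k)=F(p,\zeta^{k-1})-F(c^k,\zeta^{k-1})+\eta_k\langle h^k,p-c^k\rangle.\tag{16}$$

Set
$$\begin{aligned}U_k(p)&=F(p,\xi^k)+F(p,\zeta^k),\\ \Delta_k&=F(c^k,\xi^k)+F(\hat x^k,\zeta^k)=2\langle h^k,c^k-\hat x^k\rangle,\\ \delta_k&=F(\hat x^k,\tilde\xi^k)+F(c^k,\zeta^{k-1})+\tfrac12\eta_k\Delta_k.\end{aligned}$$
Adding the three relations yields
$$U_k(p)\le U_{k-1}(p)+2\eta_k\varphi_k(p)+2\eta_k\langle e^k,p-x^k\rangle+2\eta_k^2\|g^k\|_*^2-\delta_k.\tag{17}$$

Fix $a^\star\in A(x^\star)$. By (12), (13) and the monotonicity of $A$,
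$$\tfrac12\|x^\star-x^k\|^2\le F(x^\star,\xi^{k-1})+2\eta_k\langle a^\star,x^\star-x^k\rangle.$$
So $1+\|x^k\|^2$ is at most a deterministic multiple of $1+U_{k-1}(x^\star)$. Lemma B.2 therefore applies with $\mathcal G_k=\mathcal F_{k+1}$, $w_k=2\eta_k$ and $\tau_k$ a constant multiple of $\eta_k^2$. Almost surely, $(x^k)$ and $(c^k)$ are bounded, (H2) and (H3) hold with $\Phi=2\Omega$, and
$$\sum_k\delta_k<\infty,\qquad\eta_k\|g^k\|_*\to0.\tag{18}$$

*Condition (H4).* We have $\|x^k-Q(\tilde\xi^k)\|\le2\eta_k\|g^k\|_*$ and $\|Q(\tilde\xi^k)-\hat x^k\|^2\le2\delta_k$. Hence $x^k-\hat x^k\to0$. Moreover,
$$\|\hat x^k-c^k\|^2\le\Delta_k,\qquad 0\le U_k(c^k)\le\Delta_k,\qquad \sum_k\eta_k\Delta_k<\infty.$$
Condition (H4) follows by the Cauchy–Schwarz inequality.

*Condition (H5).* By (13) with $(\xi,\xi')=(\xi^k,\zeta^k)$,
$$-2\langle h^k,p-c^k\rangle=F(p,\zeta^k)-F(p,\xi^k)+F(c^k,\xi^k)\le F(p,\zeta^k)+\Delta_k.$$
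Substituting in (16) gives an inequality that runs backward in time:
$$F(p,\zeta^{k-1})\le(1+\eta_k/2)\,F(p,\zeta^k)+\delta_k.$$
Iterate it from $k=j$ down to $k=i+1$ with $p=c^j$, for which $F(p,\zeta^j)=0$. We obtain
$$\tfrac12\|c^j-c^i\|^2\le e^{(t_j-t_i)/4}\sum_{k>i}\delta_k.\tag{19}$$
Given $r,R>0$, there is thus an $i_0$ such that $i\ge i_0$ and $\|c^j-c^i\|\ge r$ force $t_j-t_i\ge R$. So $N_r(k)\le i_0+t_k/R$, which proves (H5).

Proposition B.1 gives $y\in\mathcal Z^\star$ with $U_k(y)\to0$. By (12), $\hat x^k\to y$, and therefore $x^k\to y$. ∎

### B.5 Policy-Based ReLOAD

**Proof of Corollary 4.1.** Let $\beta=(1-\gamma)\min_s\rho(s)$. Every $d\in\mathcal K$ has state marginals $d(s)\in[\beta,1]$, and $\pi\mapsto d_\pi$ is a bi-Lipschitz bijection onto $\mathcal K$. On policies and multipliers we use the norm $\|z\|^2=\sum_s\|\pi(\cdot|s)\|_1^2+\|\mu\|_2^2$.

Given the oracle outputs, both algorithms split into one block for each state and one block for $\mu$. Inequalities (15) and (17) used only the update rules, so they hold in each block, with energies $U_k^s$ and $U_k^\mu$. For $p=(d_\pi,\mu)$ in $C=\mathcal K\times\mathbb R^N$, define
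$$U_k(p)=\sum_sd_\pi(s)\,U_k^s(\pi(\cdot|s))+U_k^\mu(\mu).$$
Multiplying an affine function of $\pi(\cdot|s)$ by $d_\pi(s)$ gives a linear function of $d_\pi$. So $U_k-\Phi$ is affine, where $\Phi$ is the continuous function
$$\sum_{s,a}d_\pi(s,a)\log\pi(a|s)+\tfrac12\|\mu\|_2^2$$
in case (a), and twice this function in case (b). For the same reason, the weighted noise terms are affine in $p$.

The performance difference lemma (Kakade and Langford, 2002) states that
$$\sum_sd_\pi(s)\big\langle q^{\pi^k,\mu^k}(s,\cdot),\ \pi(\cdot|s)-\pi^k(\cdot|s)\big\rangle=\langle r_{\mu^k},d_\pi-d_{\pi^k}\rangle.$$
So the weighted sum of the blockwise terms $\varphi_k$ equals $\langle u^k,p-x^k\rangle$, where now
$$x^k=(d_{\pi^k},\mu^k),\qquad u^k=(r_{\mu^k},\ \theta-v^{\pi^k}+a^k),\qquad a^k\in N_{\mathbb R_{\ge0}^N}(\mu^k).$$
These pairs lie in the graph of the maximal monotone operator
$$T=(\nabla_d\mathcal L,-\nabla_\mu\mathcal L)+N_{\mathcal K\times\mathbb R^N_{\ge0}},$$
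whose zeros are the saddle points. Fix one, $x^\star=(d^\star,\mu^\star)$.

*(a)* Here $e^k=0$ and $\omega^0=0$, so $U_0(x^\star)$ does not depend on $\eta$. Let $L$ be a Lipschitz constant of $\Gamma$ on the region
$$\|\mu-\mu^\star\|_2\le1+2\sqrt{U_0(x^\star)}.$$
Take $\eta$ so small that $\eta^2L^2\le\beta/8$ and $3\eta\max_\pi\|v^\pi-\theta\|_2\le1$. The second condition gives $\|\mu^{k+1}-\mu^k\|_2\le1$.

If $U_k(x^\star)\le U_0(x^\star)$, then both $z^k$ and $z^{k+1}$ lie in the region. The weighted sum of (15) then gives, for every $p\in C$,
$$U_{k+1}(p)\le U_k(p)+\eta\langle u^{k+1},p-x^{k+1}\rangle-\tfrac\beta8\|z^{k+1}-z^k\|^2.$$
Taking $p=x^\star$ shows by induction that this holds for all $k$. Hence $(z^k)$ is bounded, $z^{k+1}-z^k\to0$ and $\omega^k\to0$. Conditions (H1)–(H5) follow with $V_k=U_k$, $w_k=\eta$ and $c^k=x^k$.

*(b)* In the weighted sum of (17), the dissipation is at least $\beta$ times the sum of the blockwise $\delta_k$, and the quadratic error is at most $2\eta_k^2\|g^k\|_*^2$. The estimate following (17), applied to the $\mu$ block, bounds $1+\|\mu^k\|_2^2$ by a multiple of $1+U_{k-1}(x^\star)$. Lemma B.2 thus gives (H2), boundedness, and (18) in every block.

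Let $c^k$ be the image of the blockwise centers under $(\pi,\mu)\mapsto(d_\pi,\mu)$. This map is Lipschitz and the weights lie in $[\beta,1]$, so (12) gives (H3). The estimates for (H4) and inequality (19) used only the update rule and (18). They therefore hold in every block, and they give (H4) and (H5) after the change of variables. Proposition B.1 gives a zero $y$ of $T$ with $U_k(y)\to0$. As in the proof of Theorem 3.5, the iterates converge in every block, so $x^k\to y$.

In both cases, $(d_{\pi^k},\mu^k)$ converges to a saddle point of $\mathcal L$. Since $\pi^k(a|s)=d_{\pi^k}(s,a)/d_{\pi^k}(s)$ and $d_{\pi^k}(s)\ge\beta$, the policies converge to an optimal constrained policy. ∎
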